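\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}

\title{Learning about Informativeness: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Huang's theorem on sequential social learning from a possibly uninformative source. The theorem says that an observer of the agents' actions learns whether the source is informative if uninformative signals have fatter tails than informative ones, and fails to do so if they have thinner tails. Our proof uses only textbook probability and needs neither the symmetry nor the density assumption of the original. It compares the sources on one action sequence at a time, which suffices because only countably many sequences end in a herd.
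\end{abstract}

\maketitle

\section{Introduction}

Models of social learning usually take for granted that private signals say something about the state of the world. If signals may be pure noise, someone who watches the agents must first ask whether there is any information behind what they do. \citet{huang} poses this question in the sequential model of \citet{banerjee}, \citet{bhw} and \citet{ss}. Agents choose in turn between two actions, their signals come from one source that may or may not be informative, and an outside observer sees only the actions. Her main theorem states that the observer learns the nature of the source when uninformative signals have \emph{fatter tails} than informative ones, and fails to learn it when they have \emph{thinner tails}.

In this paper we give a short, self-contained proof of that theorem. The original proof reduces learning to the probability of \emph{immediate agreement}, the event that all agents from the first onward take the same action. The reduction requires restarting the process and comparing belief paths with different starting points. This in turn calls for stationarity, a uniform bound on the time that beliefs take to become strong, and eventual monotonicity of the belief update, which is derived from a bound on the signal density.

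We avoid the reduction by holding the action sequence fixed and varying the source. Along a fixed sequence, agents use the same decision thresholds whatever the source is. A sequence that ends in a herd has positive probability exactly when the successive probabilities of breaking the herd have a finite sum, and a tail condition compares these sums term by term. Under fatter tails, a herd is at least as easy to break with noise, up to a constant factor, as it is in the state where it is wrong. Wrong herds have probability zero, so noise produces no herds. Under thinner tails, herds on one of the actions are no easier to break with noise, up to a constant factor, than in the state where they are right. Some such herd has positive probability, so noise can produce it too.

The entire proof is in Appendix~\ref{app:main}. Besides being shorter, it dispenses with the density bound and with the symmetry of the informative signals. In Section~\ref{sec:discussion} we show that the same approach handles incomparable tails and bounded signals.

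\subsection*{Related Literature}
The theorem is due to \citet{huang}, as is the insight that the observer should check whether actions settle down. Hers is the only earlier proof we know of, and our Lemma~\ref{lem:threshold} is essentially her Lemma~1. Lemma~\ref{lem:herding} is the correct-herding theorem of \citet{ss}. We include a condensed form of their martingale argument, which uses the overturning principle of \citet{sorensen}.

Writing the probability of a herd as an infinite product and testing it with a series is standard; see \citet{rv} and \citet{arieli}. Huang follows the latter's reduction to immediate herds and then uses the tail conditions to compare such series along unanimous histories. A close relative of our Lemma~\ref{lem:comparison} appears in the proof of Lemma~3 of \citet{chen}. In a model with many states, Chen compares the probabilities of breaking a herd in two states to show that the herd cannot separate them. Our contribution is to observe that applying the comparison to each of the countably many herds makes the reduction, and all the work that supports it, unnecessary.

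\section{Model}

We use the model of \citet{huang}. Nature independently draws a uniform state $\theta\in\{\fg,\fb\}$ and a source $\omega\in\{0,1\}$, with $\Prob[\omega=1]=\gamma\in(0,1)$. Given $(\omega,\theta)$, the signals $s_1,s_2,\ldots$ are i.i.d. Their law is $\mu_\theta$ if the source is informative ($\omega=1$) and $\mu_0$ if it is not. Agent $t$ sees $s_t$ and the history $H_t=(a_1,\ldots,a_{t-1})$, and then chooses $a_t\in\{\fg,\fb\}$ to maximize the probability that $a_t=\theta$.

There are thus three \emph{hypotheses} about the signals, indexed by $i\in\{\fg,\fb,0\}$. We write $\Prob_\fg$, $\Prob_\fb$ and $\Prob_0$ for probability conditional on $(\omega,\theta)=(1,\fg)$, on $(\omega,\theta)=(1,\fb)$ and on $\omega=0$. Conditioning on $\omega=1$ gives $\Prob_1=(\Prob_\fg+\Prob_\fb)/2$. For an infinite action sequence $h=(h_1,h_2,\ldots)$, let $h^t=(h_1,\ldots,h_{t-1})$. We write $\Prob_i[h^t]$ for the probability that play begins with $h^t$ and $\Prob_i[h]=\lim_t\Prob_i[h^t]$ for the probability that all of play is $h$.

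\subsection*{Information Structure}
The laws $\mu_\fg,\mu_\fb,\mu_0$ are mutually absolutely continuous. Let $\ell=\log(d\mu_\fg/d\mu_\fb)$ be the private log-likelihood ratio, let $\ell_t=\ell(s_t)$, and let $F_i$ be the distribution function of $\ell$ under $\mu_i$. Each $F_i$ is continuous, and signals are \emph{unbounded}: $0<F_i(x)<1$ for all $x\in\mathbb{R}$.

Huang also assumes that the three laws are distinct, that $F_\fg(x)+F_\fb(-x)=1$, and that the informative distributions have differentiable tails whose densities satisfy
\begin{equation}\label{eq:density}
\limsup_{x\to\infty}f_\fb(-x)<1\quad\text{and}\quad\limsup_{x\to\infty}f_\fg(x)<1.
\end{equation}
We impose none of these conditions.\footnote{Huang remarks, without giving details, that symmetry can be removed.}

\subsection*{Agents' Behavior}
The public log-likelihood ratio after the first $t-1$ actions of $h$ is
\[
r_t(h)=\log\frac{\Prob_\fg[h^t]}{\Prob_\fb[h^t]}.
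\]
We write $r_t$ for its value at the realized history.

\begin{lemma}[Thresholds]\label{lem:threshold}
Every finite history has positive probability under each hypothesis. Under $\Prob_i$ and given $H_t$, agent $t$ chooses $\fb$ with probability $F_i(-r_t)$.
\end{lemma}

The reason is that the possibility of noise adds the same weight to both states, so the agent simply compares $\ell_t$ with $-r_t$.

\subsection*{Asymptotic Learning of Informativeness}
The observer's belief is $q_t=\Prob[\omega=1\mid H_t]$. \emph{Asymptotic learning of informativeness} holds if $q_t\to\omega$ almost surely, and fails otherwise.

\section{Relative Tail Thickness}

For $\theta\in\{\fg,\fb\}$ and $x\geq0$, define the tail ratios
\[
L_\theta(x)=\frac{F_0(-x)}{F_\theta(-x)}\quad\text{and}\quad R_\theta(x)=\frac{1-F_0(x)}{1-F_\theta(x)}.
\]
Uninformative signals have \emph{fatter tails} if, for some $\eps>0$, both $L_\fb(x)\geq\eps$ and $R_\fg(x)\geq\eps$ for all large $x$. They have \emph{thinner tails} if, for some $\eps>0$, either $L_\fg(x)\leq1/\eps$ for all large $x$ or $R_\fb(x)\leq1/\eps$ for all large $x$.

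Exchanging the labels $\fg$ and $\fb$ replaces $\ell$ by $-\ell$ and gives another model satisfying our assumptions. It interchanges $L_\fb$ with $R_\fg$ and $L_\fg$ with $R_\fb$. Hence every statement about left tails and the action $\fg$ has a counterpart about right tails and the action $\fb$. We refer to this as \emph{relabeling}. It does not require the distributions to be symmetric.

\section{Main Result}

The following is Theorem~1 of \citet{huang}, under weaker assumptions and with a slightly stronger conclusion in part (ii).

\begin{theorem}\label{thm:main}\hfill
\begin{enumerate}
\item[(i)] If uninformative signals have fatter tails, then asymptotic learning of informativeness holds.
\item[(ii)] If they have thinner tails, then it fails. In fact, for some $\theta\in\{\fg,\fb\}$ we have $0<\lim_t q_t<1$ $\Prob_\theta$-almost surely.
\end{enumerate}
\end{theorem}

\section{Analysis}

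Call an action sequence a \emph{herd on $a$} if all but finitely many of its terms equal $a$, and let $\cH_a$ be the set of herds on $a$. Each $\cH_a$ is countable. The proof rests on two lemmas about these sets.

\subsection{Agents' Belief Dynamics}
The first lemma concerns only the informative source.

\begin{lemma}[Correct Herding]\label{lem:herding}
We have $\Prob_\fg[\cH_\fg]=\Prob_\fb[\cH_\fb]=1$.
\end{lemma}

In the good state, martingale convergence gives $r_t$ a limit in $(-\infty,\infty]$. The limit cannot be finite, because at any finite belief the next action is informative. So $r_t\to\infty$, and this rules out infinitely many choices of $\fb$, each of which would make $r_{t+1}$ negative.

\subsection{Comparing Herds}
The second lemma transfers a herd from one hypothesis to any other under which it is no easier to break.

\begin{lemma}[Comparison]\label{lem:comparison}
Let $i,j\in\{\fg,\fb,0\}$, and suppose that for some $C>0$ we have $F_i(-x)\leq CF_j(-x)$ for all large $x$. Then every $h\in\cH_\fg$ with $\Prob_j[h]>0$ also has $\Prob_i[h]>0$.
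\end{lemma}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}
Under fatter tails, Lemma~\ref{lem:comparison} would transfer any herd that is possible under noise to the state in which it is wrong, contradicting Lemma~\ref{lem:herding}. So a herd forms exactly when the source is informative. Under thinner tails, Lemma~\ref{lem:comparison} transfers the correct herds of one state to the uninformative source, and an observer who sees such a herd remains in doubt.

\section{Discussion}\label{sec:discussion}

We record two further consequences of working with one herd at a time. They are proved in Appendix~\ref{app:ext} and play no role in Theorem~\ref{thm:main}.

\subsection{Incomparable Tails}
Tails may be neither fatter nor thinner. If we restore the density bound, the series that decides the fate of a herd can be replaced by an integral. This settles every case covered by Huang's assumptions.

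\begin{proposition}\label{prop:integral}
Under \eqref{eq:density}, asymptotic learning of informativeness holds if and only if
\[
\int_0^\infty L_\fb(x)\,dx=\infty\quad\text{and}\quad\int_0^\infty R_\fg(x)\,dx=\infty.
\]
\end{proposition}

Huang's Proposition~2 uses a comparison of a sum with an integral to treat Gaussian signals with a common variance and means $+1$, $-1$ and $m_0\in(-1,1)$. There $L_\fb(x)$ is of order $\ee^{-(1+m_0)x/2}$, so the first integral converges and learning fails.

\subsection{Bounded Signals}
Huang's Proposition~1 shows that learning is equivalent to perpetual disagreement under the uninformative source. She conjectures that this remains true for bounded signals, and it does.

\begin{proposition}\label{prop:bounded}
Replace the assumption of unbounded signals by $\mu_\fg\neq\mu_\fb$. Then asymptotic learning of informativeness holds if and only if $\Prob_0[\cH_\fg\cup\cH_\fb]=0$.
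\end{proposition}

\section{Conclusion}

With an informative source, play is concentrated on countably many action sequences. The observer learns the nature of the source exactly when noise gives each of them probability zero, and the tail conditions decide this by a comparison of two series. The argument concerns only limits and gives no rate for the convergence of $q_t$.

\appendix
\numberwithin{equation}{section}

\section{Omitted Proofs From the Main Text}\label{app:main}

We use three textbook facts; for the first two, see \citet[Chapter~4]{durrett}. A nonnegative martingale converges almost surely to a finite limit. If $E\in\sigma(a_1,a_2,\ldots)$, then $\Prob[E\mid H_t]\to\mathbf{1}_E$ almost surely (L\'evy's zero--one law). If $u_t\in[0,1)$, then $\prod_t(1-u_t)>0$ if and only if $\sum_t u_t<\infty$.

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
Suppose inductively that $h^t$ has positive probability under each hypothesis. Given $h^t$ and $s_t$, the posterior probability of state $\theta$ is proportional to
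\[
\gamma\,\Prob_\theta[h^t]\frac{d\mu_\theta}{d\mu_\fb}(s_t)+(1-\gamma)\,\Prob_0[h^t]\frac{d\mu_0}{d\mu_\fb}(s_t).
\]
The second term does not depend on $\theta$, so the agent chooses $\fb$ if $\ell_t<-r_t$ and $\fg$ if $\ell_t>-r_t$. Ties have probability zero by continuity. Under $\Prob_i$ she therefore chooses $\fb$ with probability $F_i(-r_t)\in(0,1)$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:herding}]
For every $x\in\mathbb{R}$,
\begin{equation}\label{eq:lr}
\frac{F_\fg(x)}{F_\fb(x)}<\ee^x<\frac{1-F_\fg(x)}{1-F_\fb(x)},
\end{equation}
since the two ratios are the $\mu_\fb$-averages of $\ee^\ell$ over $\{\ell\leq x\}$ and over $\{\ell>x\}$. Comparing the outer terms gives $F_\fg<F_\fb$. By Lemma~\ref{lem:threshold}, $r_{t+1}-r_t=D_{a_t}(r_t)$, where
\[
D_\fg(r)=\log\frac{1-F_\fg(-r)}{1-F_\fb(-r)}>0\quad\text{and}\quad D_\fb(r)=\log\frac{F_\fg(-r)}{F_\fb(-r)}<0.
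\]
Both functions are continuous and never vanish, so $r_t$ cannot have a finite limit. Under $\Prob_\fg$ the likelihood ratio $\ee^{-r_t}$ is a nonnegative martingale, so $r_t$ almost surely has a limit in $(-\infty,\infty]$. Hence $r_t\to\infty$ $\Prob_\fg$-almost surely. By \eqref{eq:lr}, $D_\fb(r)<-r$, so $a_t=\fb$ forces $r_{t+1}<0$, and this can happen only finitely often. Thus $\Prob_\fg[\cH_\fg]=1$, and relabeling gives $\Prob_\fb[\cH_\fb]=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
As $F_j$ is positive and nondecreasing, we may enlarge $C$ so that $F_i\leq CF_j$ on all of $\mathbb{R}$. Suppose $h_t=\fg$ for all $t\geq T$. By Lemma~\ref{lem:threshold}, for each hypothesis $k$,
\[
\Prob_k[h]=\Prob_k[h^T]\prod_{t\geq T}\bigl(1-F_k(-r_t(h))\bigr),
\]
and every factor is positive. Therefore
\begin{equation}\label{eq:series}
\Prob_k[h]>0\iff\sum_t F_k(-r_t(h))<\infty.
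\end{equation}
The numbers $r_t(h)$ do not depend on $k$, so if the series converges for $k=j$, it converges for $k=i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Part (i)]
Let $h\in\cH_\fg$. Lemma~\ref{lem:herding} gives $\Prob_\fb[h]=0$. Since $F_\fb(-x)\leq F_0(-x)/\eps$ for large $x$, Lemma~\ref{lem:comparison} with $(i,j)=(\fb,0)$ gives $\Prob_0[h]=0$. By relabeling, the same holds for $h\in\cH_\fb$. The set $E=\cH_\fg\cup\cH_\fb$ is countable, so $\Prob_0[E]=0$, while $\Prob_1[E]=1$ by Lemma~\ref{lem:herding}. Thus $\omega=\mathbf{1}_E$ almost surely, and L\'evy's law gives $q_t=\Prob[E\mid H_t]\to\omega$ almost surely.
\end{proof}

\begin{proof}[Part (ii)]
Relabeling if necessary, suppose that $F_0(-x)\leq F_\fg(-x)/\eps$ for large $x$. Since $\cH_\fg$ is countable and $\Prob_\fg[\cH_\fg]=1$, the realized sequence is $\Prob_\fg$-almost surely some $h\in\cH_\fg$ with $\Prob_\fg[h]>0$. Lemma~\ref{lem:comparison} with $(i,j)=(0,\fg)$ gives $\Prob_0[h]>0$. By Bayes' rule, along $h$,
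\begin{equation}\label{eq:bayes}
q_t\longrightarrow\frac{\gamma\,\Prob_1[h]}{\gamma\,\Prob_1[h]+(1-\gamma)\,\Prob_0[h]}\in(0,1).
\end{equation}
So $0<\lim_t q_t<1$ $\Prob_\fg$-almost surely, and learning fails.
\end{proof}

\section{Incomparable Tails and Bounded Signals}\label{app:ext}

\begin{proof}[Proof of Proposition~\ref{prop:integral}]
Fix $h\in\cH_\fg$ with $\Prob_\fg[h]>0$ and write $r_t=r_t(h)$. The proof of Lemma~\ref{lem:herding} shows that $r_t\to\infty$. By \eqref{eq:lr}, $F_\fg(-r)=o(F_\fb(-r))$ as $r\to\infty$, so, as in \citet[Lemma~8]{hmt},
\[
D_\fg(r)=\log\Bigl(1+\frac{F_\fb(-r)-F_\fg(-r)}{1-F_\fb(-r)}\Bigr)\sim F_\fb(-r).
\]
Hence $r_{t+1}-r_t\sim F_\fb(-r_t)$. By \eqref{eq:density} and the mean value theorem, there is $\rho<1$ such that $F_\fb(-r_t)-F_\fb(-r_{t+1})\leq\rho F_\fb(-r_t)$ for large $t$. Since $F_0$ and $F_\fb$ are monotone, it follows that for large $t$
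\[
\frac12F_0(-r_{t+1})\leq\int_{r_t}^{r_{t+1}}L_\fb(x)\,dx\leq\frac{2}{1-\rho}F_0(-r_t).
\]
Summing over $t$ and using \eqref{eq:series}, we find that $\Prob_0[h]>0$ if and only if $\int_0^\infty L_\fb<\infty$. Relabeling gives the same statement, with $R_\fg$ in place of $L_\fb$, for each $h\in\cH_\fb$ with $\Prob_\fb[h]>0$.

By Lemma~\ref{lem:herding}, sequences of both kinds exist, and together they form a countable set $E$ with $\Prob_1[E]=1$. If both integrals diverge, then $\Prob_0[E]=0$ and L\'evy's law gives learning as before. Otherwise \eqref{eq:bayes} holds along some $h\in E$, and learning fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Some finite histories may now have probability zero, but by mutual absolute continuity they are the same under all three hypotheses. On the other histories, the threshold rule of Lemma~\ref{lem:threshold} is unchanged. Each inequality in \eqref{eq:lr} holds whenever its denominator is positive. Hence, almost surely, $r_{t+1}>0$ if $a_t=\fg$ and $r_{t+1}<0$ if $a_t=\fb$.

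Since $\mu_\fg\neq\mu_\fb$, the function $\ell$ takes each sign with positive probability, so $D_\fg$ and $D_\fb$ are defined, continuous and nonzero near $0$. Under $\Prob_\fg$, the limit of $r_t$ given by martingale convergence therefore cannot be $0$. So the sign of $r_t$, and with it the action, is eventually constant. The same holds under $\Prob_\fb$, and we recover the known fact that $E=\cH_\fg\cup\cH_\fb$ has $\Prob_1[E]=1$. If $\Prob_0[E]=0$, L\'evy's law gives learning as before.

If $\Prob_0[E]>0$, some herd $h$ has $\Prob_0[h]>0$. Relabeling if necessary, say $h_t=\fg$ for all $t\geq T$. Write $r_t=r_t(h)$ and $d_t=\Prob_\fg[h^t]-\Prob_\fb[h^t]$. Then $d_{T+1}>0$ because $r_{T+1}>0$, and for $t>T$,
\[
d_{t+1}-d_t=\Prob_\fb[h^t]\bigl(F_\fb(-r_t)-\ee^{r_t}F_\fg(-r_t)\bigr)\geq0.
\]
Thus $\Prob_\fg[h]\geq d_{T+1}>0$. So \eqref{eq:bayes} holds along $h$, and learning fails.
\end{proof}

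\end{document}
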